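# FINITE-STEP RECOVERY AS A DIFFERENCE OF SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Releasing protected parameter directions can lower the loss that a continual learner reaches within a fixed training budget. For quadratic losses with decoupled curvature, the main theorem of *The Stability Trap in Multimodal Foundation Model Continual Learning* gives this gain exactly and bounds it sharply. We prove the full theorem by comparing the endpoints of the two training runs directly. The gain factors as mean slope times displacement, and the exact formula follows from $(I+R^K)(I-R^K)=I-R^{2K}$. One application of Rayleigh's inequality yields the remaining claims. The proof needs no auxiliary lemma, introduces no minimizer, and never computes the loss of either run. It also extends to momentum, step-size schedules, and nonconvex losses on the original free space.

## 1 INTRODUCTION

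Continual learners often preserve earlier knowledge by forbidding updates along selected directions (Farajtabar et al., 2020; Saha et al., 2021). Anonymous (2027), the *source paper*, measures the cost of this protection with two runs from one checkpoint. One run keeps every constraint, and the other releases some. Its Theorem 1 determines the loss difference after $K$ projected gradient steps on a quadratic objective.

The source proof solves each run, measures its loss against its own constrained optimum, and subtracts. Much of what it computes then cancels, including all dependence on the curvature of the original free space. This raises a question: can the difference be found without finding either loss?

It can, because the change in a quadratic between two points is determined by their separation and the slopes at the two ends. One residual vector supplies both. This note makes two contributions:

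- **A shorter proof of the complete theorem.** A single factorization replaces the optimality-gap calculation. The identity, bounds, attainability, positivity criterion, and limit all follow under the original hypotheses (Appendix A.1).
- **An extension by the same argument.** The factorization applies to any fixed linear combination of past gradients and any differentiable loss on the original free space (Proposition 2).

## 2 RELATED WORK

**Finite-step constraint release.** The closest work is Anonymous (2027). Its complete proof, in Appendix D.7, uses a closed-form solution of restricted gradient descent (Lemma 5) and monotonicity of two scalar filters (Lemma 8). Its proof sketch observes that both runs move identically in the original free space. We take that observation from the source, prove it again, and change how the loss difference is evaluated.

**Gradient descent on quadratics.** The textbook analysis centers the objective at its minimizer and follows the error in an eigenbasis (Goh, 2017) or in the energy norm. Le Duc Hieu (2025, Proposition 4.1) records the eigenbasis calculation as folklore. Residual recursions and residual polynomials are also standard (Saad, 2003; Agarwal et al., 2021). We keep the residual recursion and omit the centering.

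**Loss differences from slopes.** The trapezoidal rule integrates the slope of a quadratic exactly. This classical fact underlies, for example, the approximate Wolfe conditions of Hager & Zhang (2005). We claim none of these ingredients as new. Our contribution is to apply this rule to the segment joining the endpoints of the two runs.

## 3 PRELIMINARY STUDY

Why do $K$ steps produce the exponent $2K$? Consider one released coordinate with loss $-cy+\frac12\lambda y^2$, where $c,\lambda>0$, and a step size $0<\eta\le1/\lambda$. The downhill slope $c-\lambda y$ starts at $c$, and each gradient step multiplies it by $\rho=1-\eta\lambda$.

The recovered loss is the area under this slope. That region is a trapezoid with parallel sides $c$ and $\rho^Kc$, so its area is

$$
\underbrace{\frac{(1+\rho^K)c}{2}}_{\text{mean slope}}\cdot\underbrace{\frac{(1-\rho^K)c}{\lambda}}_{\text{displacement}}=\frac{c^2}{2\lambda}\,(1-\rho^{2K}). \tag{1}
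$$

Section 4 performs the same multiplication with matrices.

## 4 METHOD

### 4.1 SETUP AND PAIRED RUNS

Let $f(\delta)=f_0-b^\top\delta+\frac12\delta^\top\mathsf H\delta$ on $\mathbb R^d$, with $\mathsf H$ symmetric. Let $Z=[V,W]$ have orthonormal columns, where the nonempty blocks $V$ and $W$ span the original free space and the released directions. Assume

$$
0\prec\mu I\preceq Z^\top\mathsf HZ\preceq LI,\qquad 0<\eta\le 1/L.
$$

The protected run ($Q=V$), the released run ($Q=Z$), and the recovered loss are defined by

$$
\delta_0^Q=0,\qquad \delta_{k+1}^Q=\delta_k^Q-\eta QQ^\top\nabla f(\delta_k^Q),\qquad \mathcal G_K=f(\delta_K^V)-f(\delta_K^Z). \tag{2}
$$

### 4.2 RECOVERY BY ENDPOINT COMPARISON

**Theorem 1** (Finite-step recovery; Anonymous, 2027)**.** *Assume $V^\top\mathsf HW=0$. Set $c=W^\top b$, $D=W^\top\mathsf HW$, and $\Gamma=\frac12c^\top D^{-1}c$, and let $\mu_D$ and $L_D$ be the smallest and largest eigenvalues of $D$. Then, for all integers $K\ge1$,*

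$$
\mathcal G_K=\tfrac12c^\top D^{-1}\big[I-(I-\eta D)^{2K}\big]c, \tag{3}
$$

$$
\big[1-(1-\eta\mu_D)^{2K}\big]\Gamma\ \le\ \mathcal G_K\ \le\ \big[1-(1-\eta L_D)^{2K}\big]\Gamma. \tag{4}
$$

*Each inequality is an equality for some $c\ne0$. The gain $\mathcal G_K$ is positive if and only if $c\neq0$, and it converges to $\Gamma$ as $K\to\infty$.*

*Proof sketch.* Put $R=I-\eta D$. The endpoints differ by a vector $Wy$, and their downhill slopes along $W$ are $c$ and $c-Dy=R^Kc$. Mean slope times displacement is therefore

$$
\mathcal G_K=\tfrac12(c+R^Kc)^\top D^{-1}(c-R^Kc),
$$

which is (3). For $c\ne0$, the ratio $\mathcal G_K/\Gamma$ is a Rayleigh quotient of $I-R^{2K}$, and the other claims follow. Appendix A.1 contains the complete proof.

## 5 COMPARISON AND SCOPE

We consider which steps the proof removes (Q1) and which assumptions it needs (Q2).

### 5.1 Q1: WHAT BECOMES SIMPLER?

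Table 1 compares our argument with the source proof and with the shortest earlier route we know. That route completes the source's sketch by applying the textbook loss formula to the released block alone.

Table 1: **Steps in three proofs of Theorem 1.** All three use decoupling, a linear recursion, and the spectral theorem for the bounds.

| Step | Source proof | Sketch with textbook formula | This note |
|---|---|---|---|
| Solve the dynamics along $V$ | Yes | No | No |
| Find a minimizer and recenter the loss | For both runs | For the released block | No |
| Subtract initial and final optimality gaps | For both runs | For the released block | No |
| Intermediate results invoked | Two lemmas | The loss formula | None |

The theorem is elementary, so the saving over the textbook route is modest: its optimality-gap calculation becomes the one-line factorization (9). Relative to the source proof, the analysis of the protected run and the filter lemma also disappear.

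**Takeaway (Q1).** The two endpoints can be compared without passing through an optimum.

### 5.2 Q2: WHICH ASSUMPTIONS DOES THE FACTORIZATION NEED?

The argument uses neither the form of the loss along $V$ nor the fact that $R^K$ is a power. It therefore gives the following extension, proved in Appendix A.2.

**Proposition 2** (General free loss and gradient memory)**.** *Let $D$ be symmetric and invertible, and let $F:\mathbb R^d\to\mathbb R$ be differentiable, with*

$$
F(v+Wy)=F(v)-c^\top y+\tfrac12y^\top Dy\qquad\text{for all }v\in\operatorname{span}(V)\text{ and all }y. \tag{5}
$$

*Suppose both runs start at zero and follow $\delta_{k+1}^Q=\delta_k^Q-\sum_{j=0}^k\alpha_{kj}QQ^\top\nabla F(\delta_j^Q)$ with the same fixed real coefficients. Define $p_0=1$ and $p_{k+1}(t)=p_k(t)-t\sum_{j=0}^k\alpha_{kj}p_j(t)$. Then*

$$
F(\delta_K^V)-F(\delta_K^Z)=\tfrac12c^\top D^{-1}\big[I-p_K(D)^2\big]c. \tag{6}
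$$

This includes step-size schedules and heavy-ball momentum (Polyak, 1964), for which $\alpha_{kj}=\eta\beta^{k-j}$. Decoupling is still required: Proposition 16 of the source paper gives a coupled quadratic with $\mathcal G_1<0$.

**Takeaway (Q2).** Once the loss separates, only its released part needs to be quadratic.

## 6 CONCLUSION

We proved the finite-step recovery theorem by factoring the loss difference between two endpoints. The exact gain is a difference of squares, and its sharp bounds are the extreme values of a Rayleigh quotient. We leave open whether a similar comparison shortens the coupled-curvature estimate in Theorem 9 of the source paper.

## AI USE STATEMENT

An AI system wrote this note, including its proofs. The proofs have not been checked in a proof assistant.

## A PROOFS

The only outside result used is the spectral theorem: a real symmetric matrix $S$ has an orthonormal eigenbasis. It defines real powers of a positive definite matrix and gives Rayleigh's inequality,

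$$
\lambda_{\min}(S)\|u\|^2\le u^\top Su\le\lambda_{\max}(S)\|u\|^2,
$$

with equality at the corresponding eigenvectors (Horn & Johnson, 2013, Section 4.2).

### A.1 PROOF OF THE RECOVERY THEOREM

*Complete proof of Theorem 1.* As a principal block of $Z^\top\mathsf HZ$, the matrix $D$ has its eigenvalues in $(0,1/\eta]$. Put $R=I-\eta D$, which is symmetric and commutes with every power of $D$.

**The identity.** Since $\nabla f(\delta)=\mathsf H\delta-b$ and $V^\top\mathsf HW=0$, every $v\in\operatorname{span}(V)$ and every $y$ satisfy

$$
V^\top\nabla f(v+Wy)=V^\top\nabla f(v),\qquad W^\top\nabla f(v+Wy)=Dy-c. \tag{7}
$$

Because $\delta_k^V\in\operatorname{span}(V)$ and $ZZ^\top=VV^\top+WW^\top$, induction in (2) gives

$$
\delta_k^Z=\delta_k^V+Wy_k,\qquad y_0=0,\qquad y_{k+1}=y_k+\eta(c-Dy_k). \tag{8}
$$

Each step multiplies $c-Dy_k$ by $R$, so $Dy_K=(I-R^K)c$. Expand $f$ about $\delta_K^V$, where $W^\top\nabla f=-c$ by (7):

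$$
\mathcal G_K=c^\top y_K-\tfrac12y_K^\top Dy_K=\tfrac12(2c-Dy_K)^\top y_K=\tfrac12c^\top(I+R^K)D^{-1}(I-R^K)c. \tag{9}
$$

Multiplying the commuting factors gives (3).

**The remaining claims.** With $u=D^{-1/2}c$, we have $\mathcal G_K=\frac12u^\top(I-R^{2K})u$ and $\Gamma=\frac12\|u\|^2$. The eigenvalues of $I-R^{2K}$ are $1-(1-\eta\lambda)^{2K}$ for the eigenvalues $\lambda$ of $D$, and this expression increases on $(0,1/\eta]$. Rayleigh's inequality is therefore exactly (4).

The lower or upper bound is attained when $c$, and hence $u$, is an eigenvector of $D$ for $\mu_D$ or $L_D$, respectively. Taking $b=Wc$ realizes either choice. Finally, both bracketed factors in (4) are positive and tend to $1$, while $\Gamma>0$ if and only if $c\ne0$. This proves the positivity criterion and the limit. ∎

### A.2 PROOF OF THE EXTENSION

*Proof of Proposition 2.* Differentiating (5) along $V$ and $W$ gives (7) with $F$ in place of $f$. Strong induction then yields

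$$
\delta_k^Z=\delta_k^V+Wy_k,\qquad y_0=0,\qquad y_{k+1}=y_k+\sum_{j=0}^k\alpha_{kj}(c-Dy_j).
$$

The vectors $c-Dy_k$ and $p_k(D)c$ both start at $c$ and obey the same recursion, so $Dy_K=[I-p_K(D)]c$. By (5),

$$
F(\delta_K^V)-F(\delta_K^Z)=\tfrac12(2c-Dy_K)^\top y_K=\tfrac12c^\top[I+p_K(D)]D^{-1}[I-p_K(D)]c.
$$

The factors commute, which proves (6). ∎
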